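# Trajectories of piecewise analytic set valued functions with acyclic values

Claude

*Autonomous unpublished manuscript*

Let $R$ be an upper semicontinuous function from an open subset of $E^1\times E^n$ to the nonvoid compact subsets of euclidean space $E^n$. The classical existence theorem for

$$\dot x\in R(t,x),\qquad x(t_0)=x_0 \tag{1}$$

requires the values of $R$ to be convex. We prove that they need only be acyclic (for instance, contractible), provided that $R$ is *piecewise analytic*. This means that its graph is locally described by finitely many weak inequalities, polynomial in the velocity, with coefficients analytic in $(t,x)$. The solution obtained has a right derivative satisfying (1) at every instant and is analytic off a countable set. With $C^\infty$ coefficients existence fails, even when $n=2$ and each value is a point or an arc.

Acyclicity enters only through a fixed point property. For semialgebraic $R$ we show that this property is necessary and sufficient for the solvability of every system obtained by coupling $R$ polynomially with an upper semicontinuous, semialgebraic function having compact convex values.

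---

Bridgland [10, Th. 4.1] solves (1), for convex valued $R$ continuous in $x$, by delaying the state and passing to the limit. He also studies the trajectory integral of a measurable, integrably bounded, compact valued function, that is, the set of primitives of its selections. This set is compact only if almost all values are convex [10, Th. 3.4]. Convexity is thus indispensable to the method. It may be less so to the conclusion. Put $\operatorname{Sgn}x=\{x/|x|\}$ for $x\ne0$ and $\operatorname{Sgn}0=[-1,1]$, and consider

$$\dot x=-u,\qquad \dot y=u^2,\qquad u\in\operatorname{Sgn}x,\qquad (x,y)(0)=(1,0). \tag{2}$$

Every delayed approximation switches between $u=1$ and $u=-1$, so it has $y=t$, and the limit is not a solution. Yet a solution exists: $x=\max(1-t,0)$, $y=\min(t,1)$. The velocity sets in (2) are points and arcs. One is led to ask whether existence theory admits the step which took fixed point theory from Kakutani's theorem to that of Eilenberg and Montgomery [12].

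The known existence theorems without convexity rest on other hypotheses. These include continuity (Filippov [13]), continuity wherever the value is not convex (Olech [22]), lower semicontinuity (Bressan [8]) and cyclic monotonicity (Bressan, Cellina and Colombo [9]). None covers (2). Right sides of this kind arise whenever relay outputs enter a system nonlinearly [14, §4], [1], and in differential variational inequalities [23]. There one usually convexifies, or imposes conditions which give convex values or a continuous selection. We know of no earlier existence theorem for upper semicontinuous $R$ in which a topological condition on the values takes the place of convexity.

We proceed as follows. In §1 we isolate the fixed point property, a variant of Holsztyński's notion of a universal map [18]. In §2 we use it to produce nonoscillating curves which satisfy (1) up to an arbitrary power of $t-t_0$. This step depends on the theory of $H$-fields of Aschenbrenner, van den Dries and van der Hoeven [2], [3], [4]. Its antecedent, for one unknown, is van der Hoeven's differential intermediate value theorem [16]. In §3 we correct one of these curves to an exact solution. Theorem 3.1 is a differential analogue of Greenberg's approximation theorem [15], and is related to Kuznetsov's passage from formal to actual trajectories [19]. Its use of an ultrafilter follows [6]. The principal result is Theorem 4.1, which we apply to relay systems, variational inequalities and implicit equations. In §5 we examine the necessity of the hypotheses.

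## 1. Topological preliminaries

As in [10], $\Omega^n$ is the class of nonvoid compact subsets of $E^n$, $\Gamma^n$ is the class of convex members of $\Omega^n$, and $S(x,r)$ is a closed ball. We abbreviate "upper semicontinuous" to u.s.c. A u.s.c. function with values in $\Omega^n$ is locally bounded and has closed graph. A *solution* of (1) is a locally absolutely continuous function satisfying it a.e. on an interval $[t_0,\omega)$. *Acyclic* refers to rational Čech homology.

**DEFINITION 1.1.** Let $X\subset E^k$. A u.s.c. function $R:X\to\Omega^n$ is *essential* if the following holds. Whenever $Q$ is a nonvoid compact convex subset of a euclidean space and $a:Q\to X$, $b:Q\times E^n\to Q$ are continuous, there exist $q\in Q$ and $v\in R(a(q))$ with $b(q,v)=q$.

**LEMMA 1.1.** *Each of the following functions on $X$ is essential:*

(i) *a u.s.c. function with acyclic values in $\Omega^n$;*

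(ii) *$x\mapsto\{u\in K\mid u=\chi(x,u)\}$, where $K\in\Gamma^n$ and $\chi:X\times K\to K$ is continuous;*

(iii) *$x\mapsto\{v\in\bar G\mid\psi(x,v)=0\}$, where $G\subset E^n$ is an open ball, $\psi:X\times\bar G\to E^n$ is continuous, and each $\psi(x,\cdot)$ has no zero on $\partial G$ and has nonzero degree on $G$.*

*Proof.* Let $Q,a,b$ be given. In case (i) the set $\{(q,v)\mid v\in R(a(q))\}$ is compact and projects onto $Q$ with acyclic fibers. By the Eilenberg–Montgomery theorem [12], this projection has a coincidence with every continuous map of that set into $Q$, in particular with $b$.

The functions in (ii) and (iii) are bounded, with nonvoid values and closed graphs, so they are u.s.c. For (ii), apply Brouwer's theorem to $(q,u)\mapsto(b(q,u),\chi(a(q),u))$.

For (iii), let $\pi$ be the nearest point projection onto $Q$, let $O\supset Q$ be an open ball, and fix $q_0\in Q$. For $0\le\lambda\le1$ the map

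$$(q,v)\mapsto\big(q-\lambda b(\pi q,v)-(1-\lambda)q_0,\ \psi(a(\lambda\pi q+(1-\lambda)q_0),v)\big)$$

on $\bar O\times\bar G$ can vanish only in $Q\times G$. At $\lambda=0$ it is a product map of nonzero degree. Hence it has a zero at $\lambda=1$. ∎

**LEMMA 1.2.** *Let $R:X\to\Omega^n$ be essential, let $Y$ be a subset of a euclidean space, and let $C:Y\to\Gamma^m$ be u.s.c. If $e:Y\times E^m\to X$ and $g:Y\times E^m\times E^n\to E^l$ are continuous, then the coupled function*

$$R'(y)=\{g(y,c,v)\mid c\in C(y),\ v\in R(e(y,c))\} \tag{3}$$

*is essential.*

*Proof.* As a composite of compact valued u.s.c. functions, $R'$ is compact valued and u.s.c. Let $a:Q\to Y$ and $b:Q\times E^l\to Q$ be given. Cellina's approximate selection theorem [5, §1.12] provides continuous $c_j:Q\to E^m$ whose graphs lie within $1/j$ of the graph of $C(a(\cdot))$. Since $R$ is essential, there are $q_j,v_j$ with

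$$v_j\in R\big(e(a(q_j),c_j(q_j))\big),\qquad q_j=b\big(q_j,g(a(q_j),c_j(q_j),v_j)\big).$$

A subsequence of $(q_j,c_j(q_j),v_j)$ converges to some $(q,c,v)$. Then $w=g(a(q),c,v)$ belongs to $R'(a(q))$, and $b(q,w)=q$. ∎

**DEFINITION 1.2.** Let $D\subset E^1\times E^n$ be open. A function $R:D\to\Omega^n$ is *piecewise analytic* if each point of $D$ has a neighborhood over which the graph of $R$ is a finite union of sets

$$\{(t,x,v)\mid P_1(t,x,v)\ge0,\dots,P_l(t,x,v)\ge0\}, \tag{4}$$

where the $P_i$ are polynomials in $v$ with coefficients real analytic in $(t,x)$.

A closed semialgebraic set is a finite union of sets given by weak polynomial inequalities [7, Th. 2.7.2]. So $R$ is piecewise analytic whenever, locally,

$$R(t,x)=\{v\mid(\alpha(t,x),v)\in\Sigma\} \tag{5}$$

with $\alpha$ an analytic map and $\Sigma$ closed and semialgebraic. This includes every u.s.c. function with semialgebraic graph.

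## 2. Approximate solutions in Hardy fields

We first state what is needed from [2]. Let $K$ be an ordered field with a derivation and a convex subring $\mathcal O$. Write $f\prec1$ if $f$ lies in the maximal ideal of $\mathcal O$. Then $K$ is a *pre-$H$-field* [2, §10.5] if

(H1) $f>\mathcal O$ implies $f'>0$;

(H2) $f\in\mathcal O$ and $0\ne g\prec1$ imply $f'g/g'\prec1$.

Its derivation is *small* if $f\prec1$ implies $f'\prec1$. The *$H$-closed* fields are the $\omega$-free, newtonian, Liouville closed $H$-fields of [2]. They are real closed pre-$H$-fields in which $f'=-f$ has a nonzero solution, and they have the following properties.

(A) Every pre-$H$-field has an $H$-closed extension [2, §10.5], [3, §2].

(B) Two $H$-closed fields with small derivation, each containing $\mathbb R$ among its constants, satisfy the same first order sentences with real parameters.

(C) There is an $H$-closed field $\mathcal H\supset\mathbb R$, with small derivation, consisting of germs at $s=+\infty$ of real analytic functions, with the usual ordering and derivation. See [17] together with [2, Ch. 16]. By [4], any maximal analytic Hardy field also serves.

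(D) Every linear differential operator of positive order over $\mathcal H[i]$ is a product of operators of order one [2, 14.5.8].

To see (B), recall that the theory in question is complete [2, 16.6.3]. It eliminates quantifiers once inversion and two definable predicates are added [2, Ch. 16]. On constants $c$ both predicates reduce to $c\le0$, as their description in [3, §2] shows. So $\mathbb R$ is a common substructure of the two fields.

For $c>0$, the substitution $t=ce^{-s}$ turns $\mathcal H$ into a real closed field $\mathcal H_c$ of germs at $t=0+$. It contains $t$, is closed under $d/dt$, and satisfies (D). Each $h\in\mathcal H_c$ has constant sign near $0$ and a limit in $[-\infty,\infty]$. By l'Hôpital's rule,

$$h=O(t^m)\quad\text{implies}\quad\dot h=O(t^{m-1})\qquad(m\ge0). \tag{6}$$

**DEFINITION 2.1.** A *Hardy curve* is a germ $x(t)=O(t)$ whose $n$ components lie in one field $\mathcal H_c$.

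A Hardy curve is analytic for small $t>0$, and its derivative has a finite limit at $0$. For any curve $x$ we write $P[x]=P(t,x(t),\dot x(t))$.

Our first lemma is a curve selection argument of the kind used by Milnor [21, §3]. *Definable* means definable in the real exponential field, which is o-minimal [25].

**LEMMA 2.1.** *Let $F_1,\dots,F_r$ be definable $C^1$ functions on open subsets of $E^m$. There is $L$ such that for every $p\in E^m$ some vector $w$ satisfies $\nabla F_i(p)\cdot w<0$ for all $i$ for which $F_i(p)$ is defined and exceeds $L$.*

*Proof.* Suppose not. By the separation theorem there is a nonvoid index set $J$ such that, for every $L$, some point $p(L)$ satisfies

$$F_i(p(L))>L\quad(i\in J),\qquad 0\in\operatorname{conv}\{\nabla F_i(p(L))\mid i\in J\}.$$

By definable choice [11], $p(\cdot)$ may be taken definable. For large $L$ it is then $C^1$, and each $F_i(p(L))$, $i\in J$, has a derivative of constant sign. This sign is positive, since $F_i(p(L))\to\infty$. Thus all the gradients have positive scalar product with $dp/dL$, a contradiction. ∎

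Let $\mathcal A=\mathbb R[T,Y_0,Y_1,\dots]$, where each $Y_j$ is an $n$-tuple of indeterminates. Let $\theta$ be the derivation of $\mathcal A$ over $\mathbb R$ with $\theta T=T$ and $\theta Y_j=Y_{j+1}$. It represents $t\,d/dt$. Under the substitution $x=ty$, the inclusion (1) becomes $y+\theta y\in R(t,ty)$.

**LEMMA 2.2.** *Let $R$ be essential on a neighborhood of $0\in E^1\times E^n$, with values contained in $S(0,M)$. Let $\mathcal P\subset\mathcal A\setminus\{0\}$ be finite. There is $\delta\in(0,1)$ such that for each $t\in(0,\delta)$ there is a real sequence $p=(t,y_0,y_1,\dots)$ with these properties:*

(i) *$\|y_0\|\le M+1$ and $y_0+y_1\in R(t,ty_0)$;*

(ii) *if $P\in\mathcal P$ and $P(p)=0$, then $(\theta P)(p)=0$;*

(iii) *if $f,g$ are quotients of members of $\mathcal P$, with denominators nonzero at $p$, and $0<g(p)<\delta$, then at $p$*

$$|\theta f|\le(1+|f|)^2\,\frac{\theta g}{g\log(1/g)}. \tag{7}$$

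*Proof.* Enlarging $\mathcal P$, suppose that it involves only $T,Y_0,\dots,Y_N$, where $N\ge1$, and that it contains $1$ and all these indeterminates. Let $\mathcal F$ be the set of quotients of its members. Let $G\subset E^{1+n(N+1)}$ be the dense open set on which no member vanishes. Write $wf$ for the derivative of $f$ along a vector $w$.

Apply Lemma 2.1 to the functions

$$\log\log(1/g)\pm\frac{f}{1+|f|}\qquad\text{on }G\cap\{0<g<1\},$$

where $g\in\mathcal F$, and either $f\in\mathcal F$ or $f=|P|^{1/2}$ with $P\in\mathcal P$. Choose $\delta$ so small that

$$\log\log(1/\delta)>L+1,\qquad \log(1/\delta)>n(M+3)^2,$$

and that $R(t,ty_0)$ is defined for $0<t<\delta$, $\|y_0\|\le M+1$. At each point of $G$ we obtain $w$ such that

$$|wf|<(1+|f|)^2\frac{wg}{g\log(1/g)} \tag{8}$$

for all these $f$ and all $g\in\mathcal F$ with $0<g<\delta$.

Suppose the point has first coordinate $t\in(0,\delta)$. Taking $g=T$ shows that $wT>0$, so we may normalize $w=(t,\xi_0,\dots,\xi_N)$. With $g=T$ and $f=|P|^{1/2}$, (8) gives

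$$|wP|\le2|P|^{1/2}(1+|P|^{1/2})^2\qquad(P\in\mathcal P). \tag{9}$$

With $g=T$ and $f$ a coordinate, it gives $\|\xi_j\|\le1$ whenever $\|y_j\|\le M+2$.

Now fix $t\in(0,\delta)$ and put $Q=S(0,M+1)\times S(0,1)^N$. For $y\in Q$, let $\Xi(y)$ consist of those $\xi\in S(0,1)^{N+1}$ for which $w=(t,\xi)$ satisfies, at $(t,y)$:

- the inequalities (9);
- the weak form of (8), for all $f,g\in\mathcal F$ with nonzero denominators and $0<g<\delta$.

The set $\Xi(y)$ is convex. Each of its defining inequalities is weak and is imposed on an open set of points, so it survives passage to the limit. Hence $\Xi$ has closed graph. Approximating $(t,y)$ by points of $G$ shows likewise that $\Xi(y)$ is nonvoid. Thus $\Xi$ is u.s.c.

By Lemma 1.2, $y\mapsto R(t,ty_0)\times\Xi(y)$ is essential. Apply Definition 1.1 with $a$ the identity and $b(y,v,\xi)$ the projection onto $Q$ of

$$(v-\xi_0,\ \xi_0,\dots,\xi_{N-1}).$$

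For $v\in R(t,ty_0)$ and $\xi\in\Xi(y)$ this point already lies in $Q$. We therefore obtain $y$ and $\xi\in\Xi(y)$ with $y_{j+1}=\xi_j$ for $j<N$ and $y_0+y_1\in R(t,ty_0)$. Put $y_{N+1}=\xi_N$ and let the later terms be zero. Then $wf=(\theta f)(p)$, so (9) gives (ii) and the weak form of (8) gives (iii). ∎

**THEOREM 2.1.** *Let $R$ be essential and piecewise analytic near the origin. Then one of the systems (4) describing its graph has the following property: for every $N$ there is a Hardy curve $x_N$ such that, for small $t>0$,*

$$P_i[x_N]\ge-t^N\qquad(i=1,\dots,l). \tag{10}$$

*Proof.* Let $M$ bound $R$ near the origin, and let $\exp_k$ denote the $k$-fold iterate of $\exp$. For each finite $\mathcal P\subset\mathcal A\setminus\{0\}$, with $k$ elements, take $\delta_{\mathcal P}$ from Lemma 2.2. Take the sequence $p_{\mathcal P}$ belonging to $t=1/\exp_{k+1}(1/\delta_{\mathcal P})$.

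Choose an ultrafilter on the family of these $\mathcal P$ which contains every set $\{\mathcal P\mid P\in\mathcal P\}$, $P\ne0$. Let $\mathbb R^*$ be the resulting ultrapower of the real exponential field. Let $\delta$ and $p=(t,y_0,y_1,\dots)$ be represented by $(\delta_{\mathcal P})$ and $(p_{\mathcal P})$. The set

$$\mathcal O^*=\{z\in\mathbb R^*\mid |z|\le\exp_k(1/\delta)\text{ for some }k\}$$

is a convex subring closed under $\exp$, and $1/t>\mathcal O^*$.

By Lemma 2.2(ii), the kernel of evaluation at $p$ is stable under $\theta$. Hence $\theta$ induces a derivation of the ordered field $K=\mathbb R(t,y_0,y_1,\dots)\subset\mathbb R^*$. Inequality (7) holds for all $f,g\in K$ with $0<g<\delta$. Taking $f=t$ shows that $\theta g>0$ for such $g$.

Give $K$ the derivation $f'=-\theta f$ and the ring $\mathcal O=K\cap\mathcal O^*$. If $f>\mathcal O$, then $\theta(1/f)>0$, which is (H1). If $0<g\prec1$, then $g<\delta$ and $\log(1/g)>\mathcal O^*$, so (7) gives (H2). Thus $K$ is a pre-$H$-field. By (A) it has an $H$-closed extension. The derivation of this extension is small, by (H2) with $g=t$.

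There is one system (4) which is satisfied by $(t,ty_0,y_0+y_1)$ for almost all $\mathcal P$. Let $P_i^{(N)}$ result from replacing the coefficients of $P_i$ by their Taylor polynomials of degree $N$. The error is $O(t^{N+1})$ for $\|x\|\le(M+1)t$, $\|v\|\le M$. Since $t$ is infinitesimal, $(\tau,y)=(t,y_0)$ solves in $K$ the system

$$\tau>0,\quad\tau'=-\tau,\quad\|y\|^2\le(M+1)^2,\quad P_i^{(N)}(\tau,\tau y,y-y')\ge-\tau^N\quad(i\le l).$$

By (B) and (C) this system has a solution in $\mathcal H$. There $\tau=ce^{-s}$ for some $c>0$. In the variable $t=\tau(s)$, the germ $x=ty$ is a Hardy curve with $\dot x=y-y'$. It satisfies $P_i[x]\ge-2t^N\ge-t^{N-1}$ for small $t$. As $N$ is arbitrary, the theorem follows. ∎

## 3. From approximate to exact solutions

The intervals on which (10) holds may shrink to a point as $N\to\infty$, so we cannot take a limit of the $x_N$. We shall correct one of them instead. This requires a linear estimate whose loss of order does not depend on $N$. The unitary triangularization in its proof goes back to Perron [24].

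**LEMMA 3.1.** *Let $B_0,B_1$ be bounded $d\times d$ matrices over $\mathcal H_c$, with $|\det B_1|\ge t^\kappa$, where $\kappa\ge1$. For each real $\mu$ there is $C$ such that, for all small $\varepsilon>0$, the equation*

$$B_1\dot z+B_0z=r\qquad\text{on }(0,\varepsilon]$$

*has a linear solution operator $z=\mathcal Lr$, defined for continuous $r=O(t^\mu)$, such that $\|r\|\le t^\mu$ implies*

$$\|z\|+\|\dot z\|\le Ct^{\mu-(d+1)\kappa}.$$

*Proof.* Consider first a scalar equation $\dot\zeta=\beta\zeta+\rho$, with $\beta\in\mathcal H_c[i]$ and $|\rho|\le t^\lambda$. Since $\operatorname{Re}\beta-\lambda/t$ has constant sign, the function

$$W(t)=t^{-\lambda}\exp\int^t\operatorname{Re}\beta$$

is monotone near $0$. Put $a=0$ if $W$ is nonincreasing and $a=\varepsilon$ otherwise, and set

$$\zeta(t)=\int_a^t\exp\Big(\int_s^t\beta\Big)\rho(s)\,ds.$$

The integrand has modulus at most $t^\lambda W(t)/W(s)\le t^\lambda$. Hence $|\zeta|\le t^\lambda$ if $\varepsilon\le1$.

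Write the system as $\dot z=Az+B_1^{-1}r$. Both $A$ and $B_1^{-1}$ are $O(t^{-\kappa})$. The operator $d/dt-A$ makes $\mathcal H_c[i]^d$ a module over the ring of linear differential operators. A simple module is the quotient of this ring by the left ideal of an irreducible operator, so by (D) it has dimension one. A composition series is therefore a complete flag of invariant subspaces.

Since $\mathcal H_c$ is real closed, the Gram–Schmidt process gives a unitary matrix $U$ over $\mathcal H_c[i]$ adapted to the flag. With $z=U\zeta$ the system becomes

$$\dot\zeta=(U^{-1}AU-U^{-1}\dot U)\zeta+U^{-1}B_1^{-1}r.$$

Its matrix is triangular, and is $O(t^{-\kappa})$ by (6). Solve the scalar equations in turn, with $\lambda=\mu-\kappa,\dots,\mu-d\kappa$. This gives $z=O(t^{\mu-d\kappa})$, and then $\dot z=O(t^{\mu-(d+1)\kappa})$, with constants independent of $\varepsilon$. Let $\mathcal Lr$ be the real part of $z$. ∎

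We shall use the Jacobian criterion [20, §30] in the following form.

(J) Let $B$ be a ring of convergent real power series, or a polynomial ring over a field of characteristic zero, and let $\mathfrak q$ be a prime ideal. Take a maximal family of elements of $\mathfrak q$ whose gradients are linearly independent over the fraction field of $B/\mathfrak q$. Then this family generates $\mathfrak qB_{\mathfrak q}$.

**THEOREM 3.1.** *Let $P_1,\dots,P_l$ be polynomials in $v$ with coefficients analytic at $(t,x)=(0,0)$. Suppose that for every $N$ some Hardy curve $x_N$ satisfies (10). Then there are $\varepsilon>0$ and a curve $x$, of class $C^1$ on $[0,\varepsilon]$ and analytic on $(0,\varepsilon)$, with $x(0)=0$ and $P_i[x]\ge0$ on $[0,\varepsilon]$ for all $i$.*

*Proof. Step 1: a prime ideal.* Let $A_0=\mathbb R\{t,x\}$ be the ring of convergent series, and let $A=A_0[v]$. For $P\in A$ and any $m$, Taylor truncation shows that $P[x_N]$ differs by $O(t^m)$ from an element of the field $\mathcal H_c$ containing $x_N$. So either $P[x_N]=O(t^m)$ for all $m$, or $P[x_N]$ is asymptotic to a nonzero element of that field. Such an element is comparable with every rational power of $t$. In both cases the limit

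$$\nu_N(P)=\lim_{t\to0+}\frac{\log|P[x_N]|}{\log t}\in[0,\infty]$$

exists. Let $\nu(P)$ be the limit of $\nu_N(P)$ along a fixed nonprincipal ultrafilter. Then

$$\nu(PQ)=\nu(P)+\nu(Q),\qquad\nu(P+Q)\ge\min(\nu(P),\nu(Q)).$$

Hence $\mathfrak p=\{P\mid\nu(P)=\infty\}$ is a prime ideal of $A$. Put $\mathfrak p_0=\mathfrak p\cap A_0$. For $F\in A_0$ write $\dot F=F_t+F_xv$. By truncation and (6), $F[x_N]=O(t^m)$ implies $\dot F[x_N]=O(t^{m-1})$. Thus

$$F\in\mathfrak p_0\quad\text{implies}\quad\dot F\in\mathfrak p. \tag{11}$$

*Step 2: choice of equations.* Let $k_0\subset k$ be the fraction fields of $A_0/\mathfrak p_0$ and $A/\mathfrak p$. Choose $F_1,\dots,F_r\in\mathfrak p_0$ as in (J). The matrix $(F_t,F_x)$ has rank $r$ over $k$. By (11) its first column is a combination of the others, so $F_x$ has rank $r$.

The elements $G_j=\dot F_j$, $j\le r$, therefore have $v$-gradients independent over $k$. Extend them to a maximal family $G_1,\dots,G_d\in\mathfrak p$ with this property. Let $\mathfrak q$ be the kernel of $k_0[v]\to k$. By (J) the $G_j$ generate the maximal ideal of

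$$k_0[v]_{\mathfrak q}=A_{\mathfrak p}/\mathfrak p_0A_{\mathfrak p}.$$

So the $F_j$ and $G_j$ together generate $\mathfrak pA_{\mathfrak p}$, and there is $\Delta\in A\setminus\mathfrak p$ with

$$\Delta P_i\in(F_1,\dots,F_r,G_1,\dots,G_d)A\qquad\text{whenever }P_i\in\mathfrak p. \tag{12}$$

After renumbering coordinates, $J=\det(\partial G_i/\partial v_j)_{i,j\le d}$ does not belong to $\mathfrak p$. If $d=0$, put $J=1$ and take $z=0$ in Step 3.

Let $\mathcal E$ consist of $\Delta$, $J$ and those $P_i$ which are not in $\mathfrak p$. Choose an integer $\kappa$ exceeding $\nu$ on $\mathcal E$, and put $m=(d+1)\kappa+1$. Now fix $N>\kappa$ such that $\nu_N<\kappa$ on $\mathcal E$ and $\nu_N(G_j)>2m$ for all $j$. Then

$$t^{-\kappa}|P[x_N]|\to\infty\quad(P\in\mathcal E),\qquad G[x_N]=O(t^{2m}). \tag{13}$$

By (10) and (13), $P_i[x_N]>0$ for small $t$ if $P_i\notin\mathfrak p$.

*Step 3: the correction.* We solve $G[x]=0$ with $x=x_N+(z,0)$, where $z$ has $d$ components. Evaluate along $x_N$ the Jacobian matrices of $G$ with respect to $x_1,\dots,x_d$ and to $v_1,\dots,v_d$. By truncation, choose matrices $B_0,B_1$ over $\mathcal H_c$ which differ from these by $O(t^m)$. By (13), $|\det B_1|\ge t^\kappa$ for small $t$. Put

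$$\mathcal N(z)=G[x_N+(z,0)]-B_1\dot z-B_0z.$$

Work in the Banach space of $C^1$ functions on $(0,\varepsilon]$ with finite norm

$$\langle z\rangle=\sup t^{-m}(\|z\|+\|\dot z\|).$$

On its unit ball, (13) and the mean value theorem give

$$\|\mathcal N(z)\|\le C_1t^{2m},\qquad\|\mathcal N(z)-\mathcal N(\tilde z)\|\le C_1t^{2m}\langle z-\tilde z\rangle,$$

with $C_1$ independent of small $\varepsilon$. Take $\mathcal L$ from Lemma 3.1 with $\mu=2m$. Since $2m-(d+1)\kappa=m+1$, the map $-\mathcal L\mathcal N$ has bound and Lipschitz constant $O(\varepsilon)$ on the unit ball. For small $\varepsilon$ it has a fixed point $z$, and then $G[x]=0$.

*Step 4: verification.* The curve $x$ is $C^1$ up to $t=0$, with $x(0)=0$. Each $F_j[x]$ has derivative $G_j[x]=0$. Also $F_j(0,0)=0$, because $F_j$ is not a unit of $A_0$. Hence $F_j[x]=0$.

For $P\in\mathcal E$ we have $P[x]-P[x_N]=O(t^m)$. After decreasing $\varepsilon$, therefore, $P[x]$ is nonzero on $(0,\varepsilon]$ and has the sign of $P[x_N]$. Thus $P_i[x]>0$ there if $P_i\notin\mathfrak p$, and by (12) $P_i[x]=0$ if $P_i\in\mathfrak p$. The weak inequalities extend to $t=0$ by continuity.

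Finally $J[x]\ne0$ for $t>0$. By the implicit function theorem $z$ locally solves an analytic differential equation, and so is analytic. ∎

## 4. The existence theorem

**DEFINITION 4.1.** A continuous function $x$ on $[t_0,\omega)$ with $x(t_0)=x_0$ is a *regular solution* of (1) if each $\tau\in[t_0,\omega)$ admits $\varepsilon>0$ such that:

- $x$ is $C^1$ on $[\tau,\tau+\varepsilon)$ and analytic on $(\tau,\tau+\varepsilon)$;
- its right derivative lies in $R(t,x(t))$ throughout $[\tau,\tau+\varepsilon)$.

For u.s.c. $R$, such a function has a locally bounded right derivative and so is locally Lipschitz. Each point where it fails to be analytic is the left endpoint of an open interval free of such points. These points are therefore countable, and a regular solution is a solution.

**THEOREM 4.1.** *Let $D\subset E^1\times E^n$ be open and let $R:D\to\Omega^n$ be u.s.c. and piecewise analytic. Suppose that the values of $R$ are acyclic or, more generally, that $R$ is essential. Then for every $(t_0,x_0)\in D$ there is a regular solution of (1) on an interval $[t_0,\omega)$ such that $(t,x(t))$ leaves every compact subset of $D$ as $t\to\omega$.*

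*Proof.* By Lemma 1.1(i), $R$ is essential in either case. After a translation, Theorems 2.1 and 3.1 give a regular solution on a short interval from any point of $D$.

By Zorn's lemma there is a regular solution on some $[t_0,\omega)$ with no proper regular extension. Suppose that $(t,x(t))$ has a cluster point in $D$ as $t\to\omega$. Since $R$ is bounded near that point, $(t,x(t))$ converges to it. A local regular solution from there extends $x$, a contradiction. ∎

**REMARK 4.1.** The theorem adds regularity even in the convex case. If a piecewise analytic u.s.c. $R$ has convex values and (1) has only one solution, that solution is regular. Its singularities then cannot accumulate at any instant from the right.

Call a function $f(t,x,u)$ *admissible* if it equals $\tilde f(\alpha(t,x),u)$, where $\alpha$ is analytic on $D$ and $\tilde f$ is everywhere defined, continuous and semialgebraic. Polynomials in $u$ with analytic coefficients are admissible.

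**COROLLARY 4.1.** *Let $K\in\Gamma^m$ be semialgebraic, and let $f$ and $F$ be admissible, with values in $E^n$ and $E^m$. Then from each point of $D$ there is a regular solution of*

$$\dot x=f(t,x,u),\qquad u\in K,\qquad F(t,x,u)\cdot(w-u)\ge0\quad\text{for all }w\in K.$$

*In particular this holds for the relay system*

$$\dot x=f(t,x,u),\qquad u_j\in\operatorname{Sgn}\sigma_j(t,x)\quad(j=1,\dots,m),$$

*where $\sigma_1,\dots,\sigma_m$ are analytic.*

*Proof.* The permitted values of $u$ are the fixed points of $u\mapsto\pi(u-F(t,x,u))$, where $\pi$ is the projection onto $K$. By Lemmas 1.1(ii) and 1.2, the corresponding velocities form an essential function $R$. It has the form (5): the set $\Sigma$ is semialgebraic by the Tarski–Seidenberg theorem, and closed because $K$ is compact. For the relay system take $K=[-1,1]^m$ and $F=-\sigma$. ∎

Here $F$ need not be monotone, $f$ need not be affine in $u$, and the switching surfaces may be singular or mutually tangent.

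**COROLLARY 4.2.** *Let $\psi(t,x,v)$ be admissible, with $v$ and $\psi$ in $E^n$, and let $G\subset E^n$ be an open ball. Suppose that $\psi(t_0,x_0,\cdot)$ has no zero on $\partial G$ and has nonzero degree on $G$. Then*

$$\psi(t,x,\dot x)=0,\qquad x(t_0)=x_0$$

*has a $C^1$ solution with $\dot x\in G$ on some interval $[t_0,t_0+\varepsilon)$, analytic for $t>t_0$.*

*Proof.* The hypotheses persist near $(t_0,x_0)$. There the zeros of $\psi(t,x,\cdot)$ in $\bar G$ form a function of the form (5), essential by Lemma 1.1(iii). ∎

## 5. Necessity of the hypotheses

We first show that analytic coefficients cannot be replaced by smooth ones in Theorem 4.1 or Corollary 4.1.

**THEOREM 5.1.** *There is $\sigma\in C^\infty(E^3)$ such that the system*

$$\dot x=2u,\qquad\dot y=\frac{1-32u^2}{64},\qquad u\in\operatorname{Sgn}\sigma(t,x,y) \tag{14}$$

*has no solution with $x(0)=y(0)=0$. Its right side is u.s.c., and each value is a point or an arc of a parabola.*

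*Proof.* The last assertion holds for any continuous $\sigma$. In the $(t,y)$-plane let $Z$ be the closed set formed by the half plane $y\le0$ and the points $(j2^{-k},2^{-k})$, where $j,k$ are integers. Put

$$\varphi(t,y)=\min\{|t-t'|+|y-y'|\mid(t',y')\in Z\}.$$

If $2^{-k}\le y$, then $\varphi(t,y)\le y-2^{-k-1}<y$. Hence, near any point with $y>0$, the minimizing points lie in a compact subset of the open upper half plane. There $\varphi$ is the minimum of finitely many functions $|t-t'|+|y-y'|$.

Every open set is the set of positivity of a nonnegative $C^\infty$ function. Taking a difference of two such functions, choose $\sigma$ with the same sign as $\varphi(t,y)-x$ everywhere.

Suppose that $(x,y)$ is a solution. Then $|\dot y|<1/2$, so $\varphi(t,y(t))$ has Lipschitz constant at most $3/2$. The function $|\varphi(t,y(t))-x(t)|$ vanishes initially and decreases wherever it is positive. Hence $x(t)=\varphi(t,y(t))$.

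At almost every $t$ with $y(t)>0$, then, $\dot x$ equals the derivative of one of the functions $|t-t'|+|y(t)-y'|$. This gives $|\dot x|\ge1/2$, so $|u|\ge1/4$ and $\dot y<0$. It follows that $y\le0$ throughout. But then $x=0$, so that a.e. $u=0$ and $\dot y=1/64$. This contradicts $y(0)=0$, $y\le0$. ∎

**REMARK 5.1.** Let $\pi$ be the projection onto $[-2,2]$. Then (14) is the implicit system

$$\dot x-\pi(\dot x+\sigma)=0,\qquad 64\dot y-1+8\dot x^2=0,$$

which has degree one on a large ball. So Corollary 4.2 also fails when $\alpha$ is merely smooth.

Connectedness of the values cannot replace acyclicity. In $E^2$, let $R(x)=\{-x/\|x\|\}$ for $x\ne0$, and let $R(0)$ be the unit circle. Then no solution starts at $0$. The next theorem identifies the exact condition, if solvability is to survive coupling with convex valued systems.

**THEOREM 5.2.** *Let $R:E^k\to\Omega^n$ be u.s.c. with semialgebraic graph. The following statements are equivalent:*

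(i) *$R$ is essential.*

(ii) *Let $R':E^m\to\Omega^m$ be any coupling (3) in which $e,g$ are polynomial and $C:E^m\to\Gamma^m$ is u.s.c. with semialgebraic graph. Then $\dot z\in R'(z)$ has a solution from every initial point.*

*Proof.* If (i) holds, $R'$ is essential by Lemma 1.2 and has semialgebraic graph. Theorem 4.1 gives (ii).

Assume (ii), and let $Q\subset E^m$, $a$, $b$ be as in Definition 1.1. After scaling, $Q\subset S(0,1/2)$. Extend $a$ and $b$ in the variable $q$ by projecting onto $Q$. For $j\ge3$ choose a polynomial map $a_j$ within $1/j$ of $a$ on $B=S(0,1)$. All the sets $R(a_j(q))$, $q\in B$, lie in one compact set $V$. Choose a polynomial map $b_j$ within $1/j$ of $b$ on $B\times V$.

Put $C(z)=\{z/\|z\|\}$ for $z\ne0$ and $C(0)=B$. By (ii) there is a solution of

$$\dot z\in\{b_j(q,v)-q\mid q\in C(z),\ v\in R(a_j(q))\},\qquad z(0)=0.$$

Since $\|b_j\|\le5/6$ on $B\times V$, the norm of $z$ decreases wherever it is positive. Hence $z=0$, and there are $q_j\in B$ and $v_j\in R(a_j(q_j))$ with $b_j(q_j,v_j)=q_j$. A cluster point $(q,v)$ of this sequence satisfies $v\in R(a(q))$ and $q=b(q,v)\in Q$. ∎

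*Discussion.* For piecewise analytic right sides, two roles of convexity are now separated. Bridgland's theorem shows that it is needed for the trajectory integral to be closed, while Theorem 4.1 shows that its topological content suffices for existence. Theorem 5.1 shows that this separation fails for general right sides.

Our proof is not constructive. It also uses algebraic dependence on the velocity, because Taylor truncation in $v$ need not be accurate to any power of $t$. Whether Theorem 4.1 holds for every essential $R$ with subanalytic graph is not decided here.
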